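# A Short Proof of the Node Removability Theorem for Recursive Models of Categorical Variables

Claude

*Autonomous unpublished manuscript*

A node of a recursive model is removable if, for every data set, summing it out commutes with maximum likelihood estimation. Kim and Kim characterized such nodes by a condition on the formula for the estimate and by a condition on the graph. We give a short, self-contained proof of their theorem, for variables with any finite numbers of levels, at least two each. Necessity is settled by one explicit table with no empty cells: its margin on the remaining variables is uniform, but the margin of its fit is not. The same device proves the corresponding theorem for sets of nodes.

KEY WORDS: Collapsibility; Contingency table; Directed acyclic graph; F-clique; Removable node; Sequential removability; Uniform margin.

## 1 INTRODUCTION

A large contingency table is much easier to analyze if some of its variables can be summed out before a model is fitted. Whether this changes the estimates is the question of collapsibility. Asmussen and Edwards (1983) answered it for hierarchical log-linear models. For recursive models (Wermuth and Lauritzen 1983), whose structure is a directed acyclic graph (DAG), it was answered by Kim and Kim (2003, Theorem 3.3; see also Kim and Kim 2006). Their theorem on removable nodes is the foundation of their hyper-EM method, which fits a large model through a tree of submodels.

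The laborious part of the theorem is the necessity of the graphical condition. Kim and Kim locate the first child at which the condition fails, sum out the later nodes, and expand the estimates under the original and the marginalized graphs. They arrive at two expressions and assert that these need not agree. Xie and Geng (2009) related the problem to Markov equivalence and to other kinds of collapsibility. That line of work, as presented by Deng, Sun, Li, and Liu (2026), goes through a non-triviality condition which has to be verified for the family of distributions at hand. The condition includes the existence of a faithful distribution, and of data that separate two estimates at a node with non-adjacent parents. Heng, Sun, and Guo (2026) treat the weaker notion of model collapsibility.

Our aim is a proof that needs neither the comparison of two general formulas nor any theory of conditional independence. We choose data whose margin on the retained variables is *uniform*. The estimate from the marginal table is then uniform whatever the marginalized graph may be, so one side of the comparison disappears. The data involve only three variables, so the other side takes two lines to compute.

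Three ingredients are taken from the appendix of Kim and Kim (2003): the nesting condition (3.2), the telescoping product that it yields, and the three patterns in (3.4). Perturbing the uniform distribution by functions of mean zero is a familiar technique, which Evans (2018) used to study margins of Bayesian networks. Our contribution is the choice of tables, together with a counting argument that replaces the backward induction for f-cliques. The only result we take for granted is the formula for the maximum likelihood estimate (MLE).

There are five sections. Section 2 fixes the notation, and section 3 states and proves the theorem. Section 4, which is not needed for that proof, treats sets of nodes and recovers the consequences for the hyper-EM. Section 5 has closing remarks.

## 2 PRELIMINARIES

Let $\mathcal G=(V,E)$ be a finite DAG, with the nodes numbered so that each arrow points from a smaller to a larger node. Node $u$ carries a variable with a finite set $\mathcal X_u$ of at least two levels, and $\mathcal X=\prod_u\mathcal X_u$ is the set of cells. We write $pa(u)$ and $ch(u)$ for the parents and the children of $u$, and define its *family* and its *clan* by

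$$fa(u)=\{u\}\cup pa(u),\qquad clan(u)=fa(u)\cup\bigcup_{c\in ch(u)}fa(c).$$

A *clique* is a maximal set of pairwise adjacent nodes. A *chain* is a sequence of distinct nodes, each adjacent to the next. A *trek* is a chain on which no two arrows meet head to head.

For $R\subseteq V$, let $\mathcal G_R$ be the induced subgraph. The *marginalized subgraph* $\mathcal G^R$ has, in addition, an arrow from the smaller to the larger end of every trek whose ends are in $R$ and whose interior is outside $R$. This is the construction carried out in Examples 2.2 and 3.4 of Kim and Kim (2003), who speak of chains blocked by a deleted node. When $R=V\setminus\{v\}$, it joins each child of $v$ to the other neighbors of $v$.

We scale all distributions so that the uniform one is the constant 1. Cell counts $n(x)$ with total $n$ are thus recorded as the *table* $q(x)=|\mathcal X|\,n(x)/n$, and summing out becomes averaging. Let $M_A$ denote the average over the variables in $A$, and $M_u=M_{\{u\}}$. The margin of $q$ on $S$ is $[S]=M_{V\setminus S}\,q$, with $[\emptyset]=1$. The MLE is the product of the empirical conditional distributions, which on this scale is

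$$\hat q_{\mathcal G}=\prod_{u\in V}\frac{[fa(u)]}{[pa(u)]}. \tag{2.1}$$

We call the ratio indexed by $u$ the *factor* of $u$. It equals 1 if $q$ does not depend on $x_u$. For a DAG $\mathcal H$ on $R\subseteq V$, the same formula gives the MLE $\hat q_{\mathcal H}$ from the marginal table $[R]$. In particular,

$$[R]\equiv1\quad\text{implies}\quad \hat q_{\mathcal H}\equiv 1\ \text{ for every DAG $\mathcal H$ on $R$}. \tag{2.2}$$

In (2.1), cancel each family in the numerator against one equal parent set in the denominator, whenever there is one. The families that remain are the *f-cliques* of $\mathcal G$.

## 3 REMOVABLE NODES

**Definition 3.1.** Let $v\in V$ and $R=V\setminus\{v\}$. The node $v$ is *removable* from $\mathcal G$ if

$$M_v\,\hat q_{\mathcal G}=\hat q_{\mathcal G^R} \tag{3.1}$$

for every data set for which the two sides are defined.

Data that make a denominator vanish are dealt with at the end of this section.

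**Theorem 3.1** (Kim and Kim 2003, Theorem 3.3). *For a node $v$ of $\mathcal G$, the following three conditions are equivalent.*

(i) *Exactly one f-clique contains $v$.*

(ii) *Once $pa(v)$ is made complete, $clan(v)$ is the only clique containing $v$.*

(iii) *$v$ is removable from $\mathcal G$.*

**Proof:** The clan contains all the neighbors of $v$, so (ii) says that two nodes of $clan(v)$ are adjacent whenever they are not both parents of $v$. Let $c_0=v$, and let $c_1<\cdots<c_k$, $k\ge0$, be the children of $v$. Consider the condition

$$pa(c_i)=fa(c_{i-1}),\qquad 1\le i\le k, \tag{3.2}$$

or equivalently $pa(c_i)=pa(v)\cup\{c_0,\dots,c_{i-1}\}$ for all $i$.

*(i) $\Leftrightarrow$ (3.2).* The node $v$ occurs in the $k+1$ families $fa(c_0),\dots,fa(c_k)$ and in the $k$ parent sets $pa(c_1),\dots,pa(c_k)$. So (i) means that these $k$ parent sets all cancel, against different families. But $pa(c_i)=fa(c_j)$ requires $j<i$. Hence $pa(c_1)$ can use only $fa(c_0)$, which leaves only $fa(c_1)$ for $pa(c_2)$, and so on. This is (3.2).

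*(ii) $\Rightarrow$ (3.2).* Since $v$ is adjacent to the rest of its clan, the clan is $pa(v)\cup\{c_0,\dots,c_k\}$. Each $c_i$ is also adjacent to the rest of the clan, and has all its parents there. Its parents are therefore exactly the smaller nodes of the clan.

*(3.2) $\Rightarrow$ (iii).* Put $K=fa(c_k)$. In $\mathcal G$ the factors of $c_0,\dots,c_k$ telescope to $[K]/[pa(v)]$. In $\mathcal G_R$ the factors of $c_1,\dots,c_k$ telescope to $[K\setminus\{v\}]/[pa(v)]$, which is the average of the former ratio over $x_v$. All the other factors are free of $x_v$ and common to the two graphs. Moreover, each child of $v$ is already adjacent to the other neighbors of $v$. Thus

$$M_v\,\hat q_{\mathcal G}=\hat q_{\mathcal G_R}\quad\text{and}\quad \mathcal G_R=\mathcal G^R. \tag{3.3}$$

*(iii) $\Rightarrow$ (ii).* Suppose (ii) fails. Then either $v$ has two non-adjacent neighbors that are not both parents, or a child of $v$ has another parent that is not adjacent to $v$. So some three nodes induce one of the subgraphs

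$$a\to v\to b,\qquad a\leftarrow v\to b,\qquad v\to b\leftarrow a. \tag{3.4}$$

For each node $u$, let $s_u$ be the function of $x_u$ that equals $1/2$ at one level and $-1/(2|\mathcal X_u|-2)$ at the others. It has mean zero, and $0<|s_u|\le1/2$. Take

$$q=1+s_vs_a+s_vs_b. \tag{3.5}$$

This is positive and rational with mean 1, so it is the table of a data set with no empty cells. As $M_vq\equiv1$, the right side of (3.1) is 1 by (2.2).

A margin $[S]$ is obtained from (3.5) by dropping each product that involves a node outside $S$. In the first two cases of (3.4), formula (2.1) therefore gives

$$\hat q_{\mathcal G}=(1+s_vs_a)(1+s_vs_b),\qquad M_v\,\hat q_{\mathcal G}=1+s_as_b\,M_v(s_v^2).$$

In the third case it gives

$$\hat q_{\mathcal G}=\frac{q}{1+s_vs_a}=1+s_vs_b-\frac{s_as_bs_v^2}{1+s_vs_a},\qquad M_v\,\hat q_{\mathcal G}=1-s_as_b\,M_v\Big(\frac{s_v^2}{1+s_vs_a}\Big).$$

In both displays $s_as_b\neq0$ is multiplied by the average of a positive function. So the left side of (3.1) is not 1, and $v$ is not removable. □

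**Example 3.1.** For three binary variables, (3.5) is the following data set of size 16.

| $(x_a,x_b)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $x_v=0$ | 3 | 2 | 2 | 1 |
| $x_v=1$ | 1 | 2 | 2 | 3 |

If $v$ is summed out first, the probability of $x_a=x_b=0$ is estimated by $1/4$. If the model is fitted first, the estimate is $17/64$ for the first two graphs in (3.4) and $7/30$ for the third. □

The theorem is not sensitive to the conventions in Definition 3.1. Suppose first that a denominator in (2.1) vanishes. The MLEs are then the products of conditional distributions that agree with the empirical ones wherever these are defined. Under (3.2), the conditional distributions at $c_0,\dots,c_k$ together form one unrestricted conditional distribution given $pa(v)$, and so do those at $c_1,\dots,c_k$ in $\mathcal G_R$. Summing out $x_v$ preserves agreement with the empirical conditional distribution, so the margin of every MLE is an MLE.

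One might also take the right side of (3.1) to be the MLE under $\mathcal G_R$, or in the family of all margins of the original model. Under (3.2), the description just given shows that these two models coincide. When (3.2) fails, the table (3.5) works for both, since both contain the uniform distribution.

## 4 SEQUENTIALLY REMOVABLE SETS

**Definition 4.1.** A set $A\subseteq V$ is *sequentially removable* from $\mathcal G$ if its nodes can be deleted one at a time, each being removable from the graph that remains at its turn.

By (3.3), it does not matter whether the remaining graph is taken to be the induced or the marginalized subgraph. The next result is Theorem 3.5 of Kim and Kim (2003), with the data that establish necessity made explicit.

**Theorem 4.1.** *Let $A\subseteq V$ and $R=V\setminus A$.*

(a) *If $A$ is sequentially removable, then $\mathcal G^R=\mathcal G_R$, and $M_A\,\hat q_{\mathcal G}=\hat q_{\mathcal G^R}$ whenever $\hat q_{\mathcal G}$ is defined.*

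(b) *Otherwise some data set with no empty cells has $M_Aq\equiv1$ and $M_A\,\hat q_{\mathcal G}\not\equiv1$. For these data, $M_A\,\hat q_{\mathcal G}\neq\hat q_{\mathcal H}$ for every DAG $\mathcal H$ on $R$.*

**Proof:** The proof is in the Appendix.

**Corollary 4.1.** *Let $S\subseteq W\subseteq V$. Then $W\setminus S$ is sequentially removable from $\mathcal G^W$ if and only if $M_{W\setminus S}\,\hat q_{\mathcal G^W}=\hat q_{\mathcal G^S}$ for every table for which the two sides are defined.*

**Proof:** Put $\mathcal H=\mathcal G^W$. The "if" part follows from Theorem 4.1(b) applied to $\mathcal H$. For the converse, note that a chain is a trek exactly when its labels first fall and then rise, either part being possibly empty. This property passes to subsequences. So a trek of $\mathcal G$ with ends in $S$ becomes a trek of $\mathcal H$ when its nodes outside $W$ are skipped. Hence the edge sets satisfy $\mathcal H_S\subseteq\mathcal G^S\subseteq\mathcal H^S$. By Theorem 4.1(a), the three graphs coincide and the identity holds. □

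Let $V_i$ and $V_j$ be the node sets of two neighboring submodels. With $W=V_j$ and $S=V_i\cap V_j$, the identity in the corollary is what Kim and Kim (2003) mean by the hyper-EM working from $i$ to $j$. So the corollary gives their Theorem 4.2.

Now suppose that $V_j\setminus V_i$ is sequentially removable from $\mathcal G^{V_j}$, and that the tables of the two submodels have a common margin on $S$, as they do once the E-step has converged. By the corollary, the $S$-margin of the fit of submodel $j$ is the fit of this common margin. Hence the two fits agree on $S$ exactly when the same is true of submodel $i$. This is their Theorem 5.1.

## 5 CONCLUDING REMARKS

The proof of Theorem 3.1 consists of a count, a telescoping product, and the single table (3.5). That table is uniform on the retained variables, so the structure of the marginal model plays no part in the proof of necessity. It is constant in all but three variables, so the rest of the graph plays no part either, and several simultaneous violations of condition (ii) need no separate treatment.

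Since the table has no empty cells and exists for any numbers of levels, the theorem is unchanged if only positive tables are admitted. Our results concern the exchange of fitting and marginalization. We make no claim about the convergence of the hyper-EM iterations.

## APPENDIX: PROOF OF THEOREM 4.1

Call a trek *chordless* if it has at least three nodes and only consecutive ones are adjacent. We need one fact about graphs, which is in the spirit of Dirac's (1961) theorem on simplicial vertices. The two cases in the proof of (b) are akin to the two parts of the graphical criterion stated by Deng et al. (2026).

**Lemma A.1.** *Let $A$ be a non-empty set of nodes such that*

(1) *each node of $A$ is the middle of a chordless trek of three nodes, and*

(2) *each node of $A$ is adjacent to all the other parents of each of its children.*

*Then some chordless trek has its interior in $A$ and both ends outside $A$.*

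**Proof:** We use induction on $|A|$. By (1), every node of $A$ has a child. Let $w$ be the largest node with a parent in $A$. Then $w\notin A$, and no node in $A$ or adjacent to a node of $A$ is larger than $w$.

The set $B=A\setminus pa(w)$ is smaller than $A$ and inherits (1) and (2). There is a chordless trek with interior in $A$ and ends $a,b\notin B$: by induction if $B\ne\emptyset$, and by (1) if $B=\emptyset$. We are done unless one end, say $a$, is in $A$, and hence in $pa(w)$. Since $b$ is not adjacent to $a$, (2) gives $b\notin fa(w)$, and so $b\notin A$.

Follow the trek from $b$ to the first parent $u$ of $w$, and append $u\to w$. The nodes before $u$ are smaller than $w$ and are not its parents, so they are not adjacent to it. The result is a chordless trek from $b$ to $w$ with interior in $A$. □

*Proof of (a).* Repeated use of (3.3) gives $M_A\,\hat q_{\mathcal G}=\hat q_{\mathcal G_R}$. Take a trek with ends in $R$ and interior in $A$. When one of its nodes is deleted, the two neighbors of that node on the trek are not both its parents. By condition (ii) they are adjacent, and skipping the node leaves a trek. Eventually only an edge between the two ends is left. Hence $\mathcal G^R=\mathcal G_R$.

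*Proof of (b).* Delete removable nodes of $A$ as long as there are any. A table that works for the remaining graph, regarded as constant in the deleted variables, works for $\mathcal G$ by (3.3). So we may assume that $A$ is non-empty and that none of its nodes is removable. Each $v\in A$ then occurs in one of the patterns (3.4), and in particular has a child.

Let $s_u$ be as in section 3, and put $\sigma_u=M_u(s_u^2)>0$. If $f$ and $g$ do not depend on $x_u$, then

$$M_u\big((1+fs_u)(1+gs_u)\big)=1+\sigma_ufg. \tag{A.1}$$

*Case 1: some $v\in A$ occurs in an induced subgraph $v\to b_0\leftarrow a$.* Follow arrows from $b_0$ until $R$ is first reached. This gives $b_0\to\cdots\to b_m$, $m\ge0$, with only $b_m$ in $R$. Put

$$z=s_vs_a,\qquad \Pi=\prod_{i=1}^m(1+s_{b_{i-1}}s_{b_i}),\qquad q=(1+z+zs_{b_0})\,\Pi.$$

The function $q$ is positive and rational. Averaging it over $v,b_0,\dots,b_{m-1}$ in turn gives 1, so $M_Aq\equiv1$.

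Averaging $q$ over the nodes larger than $b_i$ deletes the terms of $\Pi$ after the $i$th. For $i\ge1$, the $i$th term depends only on $fa(b_i)$, has mean 1 over $x_{b_i}$, and is the only remaining term that involves $x_{b_i}$. It is therefore the factor of $b_i$. The factor of $b_0$ is $(1+z+zs_{b_0})/(1+z)$. The factors of $v$ and $a$ are 1 because these nodes are not adjacent. Thus

$$\hat q_{\mathcal G}=\Big(1+\frac{z}{1+z}\,s_{b_0}\Big)\Pi .$$

Since $z/(1+z)<z$ and $M_vz=0$, the function $h=M_v\big(z/(1+z)\big)$ of $x_a$ is negative. By (A.1), averaging $\hat q_{\mathcal G}$ over $v,b_0,\dots,b_{m-1}$ gives

$$1+\sigma_{b_0}\cdots\sigma_{b_{m-1}}\,h\,s_{b_m}.$$

If $a\in A$, the remaining average replaces $h$ by a negative constant. In either event $M_A\,\hat q_{\mathcal G}\not\equiv1$.

*Case 2: no node of $A$ occurs in such a subgraph.* Then $A$ satisfies both conditions of Lemma A.1. Take a chordless trek $u_0,\dots,u_m$ with interior in $A$ and ends in $R$, and put

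$$q=1+\frac1m\sum_{i=1}^m s_{u_{i-1}}s_{u_i}.$$

This is positive and rational. Every product in the sum involves a node of $A$, so $M_Aq\equiv1$. Each $u_i$ has at most one parent on the trek, and such a parent is next to it. So each edge of the trek contributes one factor, at its head, and all the other factors are 1. By (A.1),

$$\hat q_{\mathcal G}=\prod_{i=1}^m\Big(1+\frac{s_{u_{i-1}}s_{u_i}}m\Big),\qquad M_A\,\hat q_{\mathcal G}=1+\frac{\sigma_{u_1}\cdots\sigma_{u_{m-1}}}{m^m}\,s_{u_0}s_{u_m}\not\equiv1 .$$

In both cases the last assertion of (b) follows from (2.2). □
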